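# Conditioning on null events by a Bayesian operator; extensions of Boolean algebras, σ-algebras and measurable spaces

Claude

*Autonomous unpublished manuscript*

$P([x]y)=P(y\mid x)$ — *What has no chance may still be supposed.*

**Abstract.** Dambreville extended every Boolean algebra by a conditional operator $[x]y$, so that every finitely additive probability extends with $P(x\cap y)=P(x)P([x]y)$. We strengthen this theorem in three directions: countable additivity, antecedents of probability zero, and symmetry of independence.

Every measurable space has one extension to which all countably additive full conditional probabilities extend, with $P([x]y)=P(y\mid x)$ for every nonempty $x$, however nested. For an abstract σ-algebra that carries such a conditional probability, a stronger law of iterated conditioning can be met. For Boolean algebras and finite additivity, logical independence can moreover be made symmetric.

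Each of these gains is impossible in the preceding setting. No σ-complete Bayesian algebra with more than four elements has symmetric independence. On a σ-field of sets, the iterated law fails for every countably additive full conditional probability that gives positive probability to three disjoint events.

## 1 Introduction

Is a conditional probability the probability of some event "$y$ given $x$"? Lewis [10] showed that such an event cannot in general be found in the original algebra. Dambreville [4] found it in a larger algebra, closed under the formation of conditionals. He calls *Bayesian algebra* a Boolean algebra $(E,\cap,\cup,\sim,\emptyset,\Omega)$ with an operator $[x]y$ such that:

- **Bool:** $y\mapsto[x]y$ is a Boolean endomorphism;
- **Def:** $\emptyset\ne x\subset y$ implies $[x]y=\Omega$;
- **Inf:** $x\cap[x]y=x\cap y$;
- **Ind:** $[x][x]y=[\sim x][x]y=[x]y$.

(The word used in [4] is "automorphism", but $[x]x=[x]\Omega$ for $x\neq\emptyset$ shows that "endomorphism" is meant.) The main theorem of [4] embeds any Boolean algebra $A$ in a Bayesian algebra of cardinality $\max(|A|,\aleph_0)$. Every finitely additive probability on $A$, with values in any ordered field, extends to that algebra so that
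$$P(x\cap y)=P(x)\,P([x]y)\quad\text{for all }x,y.\tag{1}$$

That theorem has three limitations. It does not give countable additivity, which is left as a question in [4]. Equation (1) says nothing when $P(x)=0$, the usual case when a continuous quantity is observed. Finally, the independence relation $[x]y=y$ need not be symmetric.

To speak of null antecedents, we take conditioning as primitive. A (full) *conditional probability* assigns to every $x\neq\emptyset$ a real, finitely additive probability $P(\cdot\mid x)$ such that $P(x\mid x)=1$ and the chain rule holds:
$$P(y\mid z)=P(y\mid x)P(x\mid z)\quad\text{for }y\subset x\subset z,\ x\ne\emptyset .$$
It is *countably additive* if every $P(\cdot\mid x)$ is. We write $P(y)=P(y\mid\Omega)$ and consider three laws:

- **Null:** $P([x]y)=P(y\mid x)$ whenever $x\ne\emptyset$;
- **Iter:** $P([x]y\mid[x]z)=P(y\mid x\cap z)$ whenever $x\cap z\ne\emptyset$;
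- **Sym:** $[x]y=y$ if and only if $[y]x=x$.

**Iter** implies **Null** (take $z=\Omega$), and **Null** implies (1).

**Theorem 1.** *In (a)–(c), the algebra $B$ and its operator do not depend on the probability being extended.*

**(a)** *Every Boolean algebra $A$ is a subalgebra of a Bayesian algebra $B$ that satisfies **Sym**, with $|B|\le\max(|A|,\aleph_0)$. Every finitely additive probability on $A$ with values in an ordered field extends to $B$, with values in the same field, so that (1) holds. Every conditional probability on $A$ extends to one on $B$ satisfying **Iter**.*

**(b)** *Let $A$ be a Boolean σ-algebra carrying at least one countably additive conditional probability. Then $A$ is a σ-subalgebra of a σ-complete Bayesian algebra $B$, with $|B|\le|A|^{\aleph_0}$, such that every countably additive conditional probability on $A$ extends to a countably additive one on $B$ satisfying **Iter**.*

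**(c)** *Let $(\Omega,A)$ be a measurable space. There are a measurable space $(X,B)$ with $|B|\le|A|^{\aleph_0}$, a Bayesian operator on $B$, and a measurable surjection $X\to\Omega$ identifying $A$ with a sub-σ-field of $B$, with the following property. Every countably additive conditional probability on $A$ extends to a countably additive one on $B$ that satisfies **Null**, and satisfies **Iter** when $x,z\in A$.*

**(d)** *No σ-complete Bayesian algebra with more than four elements satisfies **Sym**.*

**(e)** *Let a Bayesian algebra be a σ-field of sets. Then **Iter** fails for every countably additive conditional probability on it that gives positive probability to three disjoint events.*

For algebras with more than four elements, the theorem therefore decides which laws can be required of an extension:

| | **Null** | **Iter** | **Sym** |
|---|---|---|---|
| Boolean algebras, finite additivity | yes | yes | yes |
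| σ-algebras as in (b), countable additivity | yes | yes | no |
| Measurable spaces, countable additivity | yes | no | no |

Every probability measure on a measurable space is $P(\cdot\mid\Omega)$ for some countably additive conditional probability (Section 2.1). So (c) contains, as a special case, a positive answer to the question of [4].

The law **Null** goes back to Stalnaker [14], who paired it with a stronger logic of conditionals that turned out to trivialize it; see [5] for the history. Van Fraassen [15] and Bacon [1] gave nontrivial models of the equation for antecedents of positive probability. McGee [12] excludes conditionals from antecedents. The conditional event algebras of [6, 8] are built from unnested conditionals. We know of no earlier theorem combining countable additivity, null antecedents and unrestricted nesting.

**Sym** is axiom b5 of [3]. There a model over finitely many atoms is derived indirectly from a model of a weaker logic. Our proof of (a) is direct, covers every Boolean algebra and does not use that derivation. The passage to **Iter** in (a) is a routine use of Krauss's representation [9], so the new point of (a) is **Sym**.

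**Lewis' triviality.** Suppose that $P$, $P(\cdot\mid y)$ and $P(\cdot\mid\sim y)$ all satisfy (1) for the same operator, and that $x\cap y$ and $x\cap\sim y$ have positive probability. Then
$$P(y\mid x)=P([x]y)=1\cdot P(y)+0\cdot P(\sim y)=P(y).$$
Theorem 1 escapes this computation because a posterior need not satisfy (1) for the operator of the prior. Section 3.2 shows that, in (b) and (c), it does so for an operator depending only on the evidence.

Section 2 proves Theorem 1. Section 3 gives applications to logic and to Bayesian inference, and Section 4 concludes.

## 2 Proof of the main theorem

Sections 2.1 and 2.2 collect tools. Sections 2.3 to 2.5 contain the three constructions, and Section 2.6 the two obstructions. Section 2.7 assembles them.

**Conventions.** We work in ZFC, and $\emptyset\neq\Omega$ in every algebra. An element is *proper* if it differs from $\emptyset$ and $\Omega$. The algebra of elements of $E$ below $x$ is written $E|x$. A probability $\nu$ *charges* $x$ if $\nu(x)>0$. It is *strictly positive* if it charges every $x\ne\emptyset$.

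### 2.1 Conditional probabilities

A *list* on a Boolean σ-algebra is a well-ordered family of countably additive probabilities such that every $x\neq\emptyset$ is charged by some member. A list defines
$$P(y\mid x)=\nu(x\cap y)/\nu(x),\qquad\nu\text{ the first member charging }x.$$
This is a countably additive conditional probability. Indeed, let $y\subset x\subset z$ and let $\nu$ be the first member charging $z$. Either $\nu$ is also the first to charge $x$, or both sides of the chain rule vanish.

Any countably additive probability may be put at the head of a list. On a measurable space, the Dirac measures, in any well-order, form a list.

The next two lemmas are known. Appendix A proves them in the form needed here.

**Lemma 1** (Spohn [13]). *Every countably additive conditional probability on a Boolean σ-algebra $A$ is defined by a list of length less than $|A|^+$.*

**Lemma 2** (Krauss [9]). *For every conditional probability $P$ on a Boolean algebra, there are an ordered field $R\supset\mathbb R$ and a strictly positive $R$-valued probability $\pi$ such that $P(y\mid x)$ is the standard part of $\pi(x\cap y)/\pi(x)$.*

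### 2.2 Bayesian algebras and exchanges

An *exchange* for a proper element $x$ is an involutive automorphism sending $x$ to $\sim x$. Giving one amounts to giving an isomorphism $E|x\to E|{\sim x}$.

**Property 3.** *In a Bayesian algebra, $[\emptyset]$ and $[\Omega]$ are the identity. The set $C(x)=\{y:[x]y=y\}$ is a subalgebra, equal to the range of $[x]$ and to $C(\sim x)$. For proper $x$ there is an exchange $T_x=T_{\sim x}$, with fixed set $C(x)$, such that*
$$[x]y=(x\cap y)\cup T_x(x\cap y).\tag{2}$$
*Conversely, any family of exchanges $T_x=T_{\sim x}$ on a Boolean algebra defines a Bayesian operator in this way.*

*Proof.* **Inf** gives $[\Omega]y=y$, and **Ind** then gives $[\emptyset]y=y$. By **Ind**, the range of $[x]$ is fixed by $[x]$ and by $[\sim x]$. Applying this to $x$ and to $\sim x$ gives the assertions on $C(x)$.

Let $x$ be proper. Since $[x]x=\Omega$, we have $[x]y=[x](x\cap y)$. With **Inf**, this shows that $c\mapsto x\cap c$ is an isomorphism $C(x)\to E|x$ with inverse $[x]$. The same holds for $\sim x$. Hence $T_x(x\cap c)={\sim x}\cap c$, for $c\in C(x)$, defines an exchange. Taking $c=[x]y$ gives (2), which shows that the fixed set is $C(x)$.

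Conversely, (2) clearly satisfies **Bool**, **Def** and **Inf**. Its values are fixed by $T_x$, and every element fixed by $T_x$ is fixed by $[x]$ and $[\sim x]$. This is **Ind**. For improper $x$ the four axioms are immediate. ∎

**Property 4.** *Let $P$ be a conditional probability on a Bayesian algebra. **Iter** holds if and only if*
$$P(T_xy\mid T_xz)=P(y\mid z)\quad\text{for all proper }x\text{ and all }y\subset z\subset x,\ z\neq\emptyset.\tag{3}$$
***Null** holds if and only if (3) holds for $z=x$.*

*Proof.* Both laws are trivial for $x=\Omega$, so let $x$ be proper. In **Iter** we may replace $z$ by $x\cap z$ and $y$ by $x\cap y\cap z$. We thus assume $y\subset z\subset x$, and **Null** is the case $z=x$. With $w=[x]z=z\cup T_xz$, the chain rule gives
$$P([x]y\mid w)=P(y\mid z)\,P(z\mid w)+P(T_xy\mid T_xz)\,P(T_xz\mid w).$$
So (3) is sufficient. For necessity, note that $[x]y=[\sim x]T_xy$ and $[x]z=[\sim x]T_xz$, and apply the law to both $x$ and $\sim x$. ∎

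### 2.3 Boolean algebras

The inductive step below is the doubling step of [4], carried out on Stone spaces. We add a record of independence for each element, which includes the antecedent that created it.

#### 2.3.1 Independence systems

**Definition 5.** An *independence system* on a Boolean algebra $E$ assigns a subalgebra $C(x)$ to each proper $x$, so that:

- (I1) $C(x)=C(\sim x)$;
- (I2) every nonzero element of $C(x)$ meets $x$;
- (I3) for proper $x$ and $y$, $y\in C(x)$ if and only if $x\in C(y)$.

Let $D(x)$ be the subalgebra generated by $x$ and $C(x)$. By (I1) and (I2), its elements are uniquely of the form $(x\cap c)\cup({\sim x}\cap c')$ with $c,c'\in C(x)$. Swapping $c$ and $c'$ defines an exchange $t_x$ of $D(x)$, with fixed set $C(x)$.

**Initial construction.** Take $E=A$ and $C(x)=\{\emptyset,\Omega\}$ for every proper $x$.

**Inductive construction.** Given $(E,C)$ and a proper $x$, the *step at $x$* is as follows. Identify $E$ with the clopen algebra of its Stone space $S$, and put
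$$S'=\{(u,v)\in S\times S:\ u\in d\iff v\in t_xd\ \text{ for all }d\in D(x)\}.$$
This set is closed and symmetric. It projects onto $S$, because ultrafilters of $D(x)$ extend to $E$.

Let $E'$ be the clopen algebra of $S'$, and embed $E$ in it through the first coordinate. Let $\tau$ be the automorphism of $E'$ induced by $(u,v)\mapsto(v,u)$. It extends $t_x$. Every element of $E'$ is a finite disjoint union of sets $a\cap\tau b$ with $a,b\in E$.

Call the elements of $E$ *old* and the other elements of $E'$ *new*. Define:

- $C'(x)=C'(\sim x)=\{c\in E':\tau c=c\}$;
- $C'(y)=C(y)$ for every other old proper $y$;
- for new $y$, $C'(y)=\{\emptyset,x,\sim x,\Omega\}$ if $\tau y=y$, and $C'(y)=\{\emptyset,\Omega\}$ otherwise.

**Property 6.** *$C'$ is an independence system on $E'$. Moreover $D'(x)=E'$, and $C'(y)\cap E=C(y)$ for every old proper $y$.*

*Proof.* Let $a\in E$ satisfy $\tau a=a$. Then $u\in a\iff v\in a$ for all $(u,v)\in S'$. Two points of $S$ not separated by $D(x)$ have a common partner $v$, so $a$ does not separate them. By compactness $a\in D(x)$, and then $t_xa=a$ gives $a\in C(x)$. Thus $C'(x)\cap E=C(x)$.

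It follows that (I3) holds for two old elements. A new $y$ belongs to $C'(y')$ exactly when $\tau y=y$ and $y'\in\{x,\sim x\}$. For proper $y'$, this is also exactly when $y'\in C'(y)$. So (I3) holds in all cases.

(I1) is clear. For (I2), note that a nonzero element fixed by $\tau$ meets both $x$ and $\sim x$, since $\tau x={\sim x}$. Finally, if $w\subset x$, then $w=x\cap(w\cup\tau w)\in D'(x)$, and likewise if $w\subset{\sim x}$. ∎

We perform $\omega$ rounds. Each round well-orders the proper elements of the algebra obtained so far and performs the step at each of them in turn. At limit stages we take unions, both of the algebras and of the sets $C(y)$. This preserves (I1)–(I3). Let $(B,C)$ be the final union.

**Property 7.** *$B$ is a Bayesian algebra satisfying **Sym**, and $|B|\le\max(|A|,\aleph_0)$.*

*Proof.* Given a proper $x\in B$ and any $y\in B$, some step at $x$ occurs after both have appeared. Hence $D(x)=B$. By Property 3, the exchanges $t_x$ define a Bayesian operator whose fixed sets are the $C(x)$.

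For proper elements, **Sym** is (I3). If $x$ or $y$ is improper, both sides of **Sym** hold. The cardinality bound is preserved by each step, hence by each round. ∎

#### 2.3.2 Probability extension

Fix an ordered field $R$. Let $V(E)$ be the algebra of locally constant $R$-valued functions on the Stone space of $E$. We identify events with their indicators, and probabilities with positive unital linear forms on $V(E)$.

A probability $P$ is *adapted* if $P(x\cap c)=P(x)P(c)$ for all proper $x$ and all $c\in C(x)$. An *expectation* onto a subalgebra $D$ is a positive, unital, $V(D)$-linear map $\mathbb E:V(E)\to V(D)$ with $P\circ\mathbb E=P$.

An expectation exists whenever $D$ is finite. On an atom $d$ with $P(d)>0$, give $\mathbb Ef$ the value $P(fd)/P(d)$. On a null atom, give it the value of $f$ at a fixed point of that atom.

**Lemma 8.** *Let $P$ be adapted on $(E,C)$, and let $\mathbb E$ be an expectation onto $D(x)$. After the step at $x$, $P$ has an adapted extension $P'$ to $E'$, together with an expectation $K$ onto $E$. If $P$ is strictly positive, so is $P'$.*

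*Proof.* We use the relatively independent product over $D(x)$. Write $t=t_x$ and set
$$K\Big(\sum_i f_i\cdot\tau g_i\Big)=\sum_i f_i\cdot t\,\mathbb Eg_i\quad(f_i,g_i\in V(E)),\qquad P'=P\circ K .$$

*$K$ is well defined and positive.* Fix $u\in S$. The form $\lambda_u(g)=(t\,\mathbb Eg)(u)$ is a probability on $E$. It gives mass $1$ to each $d\in D(x)$ with $u\in td$, and the intersection of these sets $d$ is the fibre $\{v:(u,v)\in S'\}$. By compactness, every clopen set disjoint from the fibre is $\lambda_u$-null.

So $\lambda_u(g)$ depends only on the restriction of $g$ to the fibre, and is nonnegative when that restriction is. Since $(KF)(u)=\lambda_u(F(u,\cdot))$, the claim follows. As $K$ is unital and $V(E)$-linear, $P'$ extends $P$ and $K$ is an expectation.

*$P'$ is adapted.* Put $p=P(x)$ and $q=1-p$. Since $P$ is adapted, $qP(f)=pP(tf)$ for every $f\in V(D(x))$ vanishing outside $x$. For old $a\subset x$ and $b\subset{\sim x}$, the function $f=\mathbb Ea\cdot t\,\mathbb Eb$ is of this kind, and
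$$P'(a\cap\tau b)=P(f),\qquad P'(b\cap\tau a)=P(tf).$$
Every $w\subset x$ in $E'$ is a finite disjoint union of such sets $a\cap\tau b$. Therefore $qP'(w)=pP'(\tau w)$.

If $\tau c=c$, taking $w=x\cap c$ yields $P'(x\cap c)=P'(x)P'(c)$. This covers both $C'(x)$ and the sets $C'(y)$ for new $y$. The remaining sets $C'(y)$ are unchanged.

*Strict positivity.* Suppose that $P$ is strictly positive and that $a\cap\tau b\ne\emptyset$. Let $d\in D(x)$ be the support of $\mathbb Eb$. Then $P(b\setminus d)=0$, so $b\subset d$ and $a\cap td\neq\emptyset$. Thus $a\cdot t\,\mathbb Eb$ is nonnegative and nonzero, and $P'(a\cap\tau b)>0$. ∎

**Property 9.** *Every $R$-valued probability on $A$ extends to an $R$-valued probability on $B$ satisfying (1), which is strictly positive if the original one is. Every conditional probability on $A$ extends to one on $B$ satisfying **Iter**.*

*Proof.* Along the construction we carry an adapted probability and, for each proper $y$, an expectation $\mathbb E_y$ onto $D(y)$. Initially every probability is adapted and every $D(y)$ is finite.

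At a step at $x$, apply Lemma 8. For $x$ and $\sim x$, take the identity as the new expectation. For any other old $y$, take $\mathbb E_y\circ K$, which extends $\mathbb E_y$. For new $y$, the algebra $D'(y)$ is finite.

At a limit stage, take the union of the probabilities. If the steps at $y$ or $\sim y$ are cofinal below that stage, then $D(y)$ is the whole algebra, and we take the identity. Otherwise $D(y)$ is eventually constant and the expectations eventually extend one another, and we take their union.

The final probability is adapted. Hence $P(x\cap y)=P(x\cap[x]y)=P(x)P([x]y)$.

Given a conditional probability on $A$, take $\pi$ from Lemma 2 and extend it in this way. Let $\hat P(y\mid x)$ be the standard part of $\pi(x\cap y)/\pi(x)$. This is a conditional probability on $B$ extending the given one. By (1),
$$\frac{\pi([x]y\cap[x]z)}{\pi([x]z)}=\frac{\pi(x\cap y\cap z)}{\pi(x\cap z)},$$
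which gives **Iter**. ∎

### 2.4 Boolean σ-algebras

Let $A$ be as in (b), and let $\Pi\neq\emptyset$ be the set of its countably additive conditional probabilities. Fix an infinite cardinal $\kappa\ge|A|$, and let $(M,m)$ be the measure algebra of $\kappa$ independent fair coins. We use two standard consequences of Maharam's theorem ([11]; [7, §§331–332]).

- (M1) Every probability algebra of cardinality at most $\kappa$ has a measure-preserving embedding in $M$. Hence every countably additive probability on $A$ equals $m\circ j$ for some σ-homomorphism $j:A\to M$.
- (M2) For every nonzero $a\in M$ there is an isomorphism $\varphi:M\to M|a$ with $m(\varphi b)=m(a)m(b)$ for all $b$.

An element of $B$ will be an array of elements of $M$, with one well-ordered row for each $P\in\Pi$. Nonzero entries will recur so often that deleting the zeros from a row does not change its order type.

**Index set.** Choose cardinals $\theta_\alpha$ for $\alpha<\omega_1$, with $\theta_0>\max(\kappa,|\Pi|)$ and $\theta_\alpha>\sup_{\beta<\alpha}\theta_\beta$. Let $W$ be the set of sequences $\xi=(\xi_\alpha)_{\alpha<\omega_1}$ of ordinals $\xi_\alpha<\theta_\alpha$ with finitely many nonzero terms. Comparison at the last differing place well-orders $W$.

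Let $\xi{\restriction}\alpha$ be $\xi$ with its terms of index $\ge\alpha$ replaced by $0$. Let $W_\alpha$ be the initial segment formed by these truncations. Then $|W_\alpha|<\theta_\alpha$, and $W_{\alpha+1}$ consists of $\theta_\alpha$ consecutive copies of $W_\alpha$. So $W_{\alpha+1}$ has order type $\theta_\alpha$, as does each of its subsets of cardinality $\theta_\alpha$.

For $\alpha\ge1$, choose $s_\alpha:\theta_\alpha\setminus\{0\}\to\Pi$ taking every value $\theta_\alpha$ times. Define
$$\ell_\alpha:\Pi\times W\to\Pi\times W_\alpha,\qquad\ell_\alpha(P,\xi)=(P',\xi{\restriction}\alpha),$$
where $P'=s_\beta(\xi_\beta)$ for the least $\beta\ge\alpha$ with $\xi_\beta\ne0$, and $P'=P$ if there is no such $\beta$. Directly from this definition,
$$\ell_\alpha\circ\ell_\beta=\ell_\alpha\quad\text{for }1\le\alpha\le\beta.\tag{4}$$

**The algebra.** Put
$$B_\alpha=\{y\in M^{\Pi\times W}:y\circ\ell_\alpha=y\},\qquad B=\bigcup_{1\le\alpha<\omega_1}B_\alpha .$$
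By (4), the $B_\alpha$ form an increasing chain of σ-subalgebras of $M^{\Pi\times W}$. The chain has length $\omega_1$, so $B$ is a σ-subalgebra too.

By Lemma 1, each $P\in\Pi$ is defined by a list. We pad it to length $\theta_0$ by repeating its first member at the end. By (M1), write this list as $(m\circ j_{P,\xi})_{\xi\in W_1}$. Send $a\in A$ to the array
$$(P,\xi)\mapsto j_{\ell_1(P,\xi)}(a).$$
This is a σ-homomorphism $A\to B_1$. It is injective because lists charge every nonzero element. We identify $A$ with its image.

**Lemma 10.** *Let $x\in B$ be nonzero. There is an isomorphism $h_x:B\to B|x$ with the following property. For each $P\in\Pi$, there is an increasing bijection $e$ from $W$ onto $\{\xi:x(P,\xi)\neq\emptyset\}$ such that*
$$m\big((h_xy)(P,e\xi)\big)=m\big(x(P,e\xi)\big)\;m\big(y(P,\xi)\big)\quad\text{for all }y\in B,\ \xi\in W.\tag{5}$$

*Proof.* Let $x\in B_\alpha$, and choose $(P^*,\zeta^*)\in\Pi\times W_\alpha$ with $x(P^*,\zeta^*)\ne\emptyset$. If $\zeta$ is obtained from $\zeta^*$ by putting an element of $s_\alpha^{-1}(P^*)$ in place $\alpha$, then $\ell_\alpha(P,\zeta)=(P^*,\zeta^*)$ for every $P$. So each set
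$$G_P=\{\zeta\in W_{\alpha+1}:x(P,\zeta)\ne\emptyset\}$$
has cardinality $\theta_\alpha$. Let $e_P:W_{\alpha+1}\to G_P$ be the increasing bijection. By (M2), choose $\varphi_{P,\zeta}:M\to M|x(P,e_P\zeta)$ for each $\zeta\in W_{\alpha+1}$.

Write $\xi\in W$ as $(\zeta,\chi)$, where $\zeta\in W_{\alpha+1}$ and $\chi$ consists of the terms of index greater than $\alpha$. Then $\ell_{\alpha+1}(P,\zeta,\chi)=(P',\zeta)$, where $P'$ depends only on $P$ and $\chi$. Moreover $x(P,\zeta,\chi)=x(P',\zeta)$. Hence
$$\varepsilon(P,\zeta,\chi)=(P,e_{P'}\zeta,\chi)$$
is a bijection from $\Pi\times W$ onto the support of $x$, and it is increasing on each row. Define
$$(h_xy)\big(\varepsilon(P,\zeta,\chi)\big)=\varphi_{P',\zeta}\big(y(P,\zeta,\chi)\big),$$
and let $h_xy$ vanish off the support of $x$. This is an isomorphism from $M^{\Pi\times W}$ onto $M^{\Pi\times W}|x$, and it satisfies (5).

It remains to see that $h_x$ maps $B$ onto $B|x$. Let $\beta>\alpha$. By (4), applying $\ell_\beta$ changes neither $\zeta$ nor $P'$, so $\ell_\beta$ commutes with $\varepsilon$. Also $x\circ\ell_\beta=x$. Therefore
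$$h_x(y\circ\ell_\beta)=(h_xy)\circ\ell_\beta .$$
Since $h_x$ is injective, $y\in B_\beta$ if and only if $h_xy\in B_\beta$. ∎

For proper $x$, let $T_x=T_{\sim x}$ be the exchange given by
$$h_{\sim x}\circ h_x^{-1}:B|x\to B|{\sim x}.\tag{6}$$
By Property 3, this makes $B$ a Bayesian algebra.

**Property 11.** *Every $P\in\Pi$ extends to a countably additive conditional probability $\hat P$ on $B$ satisfying **Iter**.*

*Proof.* For $\xi\in W$, put $\nu_\xi(y)=m(y(P,\xi))$. By Lemma 10, every nonzero element has a nonzero entry in row $P$, so $(\nu_\xi)_{\xi\in W}$ is a list. Let $\hat P$ be the conditional probability it defines. The initial segment indexed by $W_1$ restricts on $A$ to the list of $P$, so $\hat P$ extends $P$.

If $\nu_\xi$ is the first member charging $z$, then by (5), $\nu_{e\xi}$ is the first charging $h_xz$. The factor $m(x(P,e\xi))$ cancels in quotients. Hence
$$\hat P(h_xy\mid h_xz)=\hat P(y\mid z).\tag{7}$$
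So the exchanges (6) satisfy (3), and Property 4 gives **Iter**. ∎

### 2.5 Measurable spaces

Independent copies of the space are the device of [15, 8]. One coordinate for each antecedent appears in [2], and products of length $\omega_1$ appear in [1]. Here the space is given infinitely many copies of each of its own events, so that a Hilbert-hotel shift can absorb one more.

**Initial construction.** Let $I_0=\{o\}$ and $Y_o=(\Omega,A)$.

**Inductive construction.** Given $I_\alpha$, let $X_\alpha=\prod_{i\in I_\alpha}Y_i$, with the product σ-field $B_\alpha$. Put
$$I_{\alpha+1}=I_\alpha\cup\{(\alpha,x,n):\emptyset\ne x\in B_\alpha,\ n\in\mathbb N\},$$
where $Y_{(\alpha,x,n)}$ is the set $x\subset X_\alpha$ with its trace σ-field. At limits, take the union of the index sets.

Let $(X,B)=(X_{\omega_1},B_{\omega_1})$. The projections $X\to X_\alpha$ are onto, and we identify events with their cylinders. Every event of $B$ is measurable with respect to countably many coordinates, so it lies in some $B_\alpha$ with $\alpha<\omega_1$. Call the least such $\alpha$ its *rank*.

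Let $x$ be proper, of rank $\alpha$. Singling out the coordinates $(\alpha,x,n)$ and $(\alpha,X_\alpha,n)$, write
$$X=X_\alpha\times x^{\mathbb N}\times X_\alpha^{\mathbb N}\times Z.$$
Define
$$H_x\big(u,(v_0,v_1,\dots),(w_0,w_1,\dots),r\big)=\big(v_0,(v_1,v_2,\dots),(u,w_0,w_1,\dots),r\big).$$
This is a bimeasurable bijection from $X$ onto the cylinder $x$. Taking images gives an isomorphism $h_x:B\to B|x$. For the sure event, let $h_x$ be the identity. The exchanges (6) again make $B$ a Bayesian algebra.

**Property 12.** *Every countably additive conditional probability $P$ on $A$ extends to a countably additive conditional probability $\hat P$ on $B$ that satisfies **Null**, and satisfies **Iter** for $x,z\in A$ and $y\in B$.*

*Proof.* Let $K_0$ be a list defining $P$. For $0<\alpha<\omega_1$, let $K_\alpha$ be a list of all the Dirac measures of $X_\alpha$. By recursion on $\beta\le\omega_1$, we define a list $L_\beta$ on $X_\beta$, with conditional probability $P_\beta$.

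For $i=(\alpha,x,n)$ with $\alpha<\beta$, let $Q_i$ be the probability $P_\alpha(\cdot\mid x)$ on $Y_i$. Let $L_\beta$ consist of the measures
$$\nu\otimes\bigotimes_{i\in I_\beta\setminus I_\alpha}Q_i\qquad(\alpha\le\beta,\ \alpha<\omega_1,\ \nu\in K_\alpha),$$
ordered first by $\alpha$ and then as in $K_\alpha$. Products of probability measures exist on arbitrary measurable spaces [7, §254]. A nonempty event of rank $\alpha$ is charged by a member coming from $K_\alpha$, so $L_\beta$ is a list.

Put $\hat P=P_{\omega_1}$. For each $\alpha<\omega_1$, the list $L_{\omega_1}$ begins with the members of $L_\alpha$, each multiplied by $\bigotimes_{i\notin I_\alpha}Q_i$. Therefore
$$\hat P(\cdot\mid x)=P_\alpha(\cdot\mid x)\otimes\bigotimes_{i\notin I_\alpha}Q_i\quad\text{for every nonempty }x\in B_\alpha.\tag{8}$$
In particular, $\hat P$ extends $P$.

Let $x$ be proper, of rank $\alpha$. By (8) applied to the sure event, the variables $u,v_n,w_n,r$ are independent under $\hat P$. The variables $u$ and $w_n$ have law $P_\alpha$, and the $v_n$ have law $P_\alpha(\cdot\mid x)$. By (8) applied to $x$, the map $H_x$ thus carries $\hat P$ to $\hat P(\cdot\mid x)$. That is,
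$$\hat P(h_xy\mid x)=\hat P(y)\quad\text{for all }y\in B.\tag{9}$$
So the exchanges (6) satisfy (3) for $z=x$, which is **Null**.

Now let $x,z\in A$. As in Property 4, we may assume that $x$ is proper and $y\subset z\subset x$. If $P(z\mid x)>0$, then **Iter** follows from **Null** by division.

Suppose that $P(z\mid x)=0$. The map $H_{\sim x}$ does not move the coordinate $v_0$ of index $(0,x,0)$, so
$$T_xz={\sim x}\cap\{v_0\in z\}.$$
This event is null for every member of $L_{\omega_1}$ coming from $K_0$, and one of these members charges $z$. So the first member charging $[x]z=z\cup T_xz$ is the first charging $z$, and it vanishes on $T_xz$. Hence $\hat P([x]y\mid[x]z)=\hat P(y\mid z)$. ∎

### 2.6 Two obstructions

Both proofs follow the orbits of two exchanges, as in the classical proof of the Cantor–Bernstein theorem. Exchanges are automorphisms, so they preserve all existing suprema and infima. No continuity of the operator has to be assumed.

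**Property 13.** *A σ-complete Bayesian algebra with more than four elements does not satisfy **Sym**.*

*Proof.* Partition $\Omega$ into three nonzero elements $a,z,c$. Put $w=[\sim z]a$ and $b=z\cap w$. By **Inf**, $a\subset w$ and $c\cap w=\emptyset$. Since $w\in C(z)$, we have $w=[z]b$.

The exchange $T_a$ maps $z\cup c$ onto $a$, and $T_c$ maps $z\cup a$ onto $c$. By induction, every nonempty alternating word in $T_a$ and $T_c$ sends $b$ below $a\cup c$. Let $y$ be the supremum of the countable orbit of $b$ under the group generated by these two involutions. Then
$$z\cap y=b\qquad\text{and}\qquad y\in C(a)\cap C(c).$$

Assume **Sym**. Then $a$ and $c$ belong to the subalgebra $C(y)$, so $z\in C(y)$, and so $y\in C(z)$. Thus $y=[z]y=[z]b=w$. It follows that $w\in C(c)$, whence $w=[c](c\cap w)=\emptyset$. This contradicts $a\subset w$. ∎

**Lemma 14.** *Let $P$ be a countably additive conditional probability satisfying **Iter** on a σ-complete Bayesian algebra. Let $x'\subset x$ be proper, and let $\emptyset\neq t\subset x'$. Then*
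$$P(T_xt\mid U)\le P(T_{x'}t\mid U)\quad\text{whenever }U\supset T_xt\cup T_{x'}t.$$

*Proof.* The automorphism $f=T_xT_{x'}$ sends $\sim x'$ below $\sim x$, hence below $\sim x'$. By (3), it preserves the conditional probabilities of elements below $\sim x'$.

Put $w_k=f^kT_{x'}t$, so that $w_0=T_{x'}t$ and $w_1=T_xt$. The numbers
$$p=P(w_k\mid w_k\cup w_{k+1}),\qquad q=P(w_{k+1}\mid w_k\cup w_{k+1})$$
do not depend on $k$. By the chain rule, it suffices to show that $q\le p$.

Let $\nu=P(\cdot\mid\bigcup_kw_k)$. The chain rule gives $q\,\nu(w_k)=p\,\nu(w_{k+1})$. If $q>p$, then $\nu(w_k)\le(p/q)^j$ for every $j$. So every $w_k$ is $\nu$-null, which contradicts countable additivity. ∎

**Property 15.** *Let a Bayesian algebra be a σ-field of sets, and let $P$ be a countably additive conditional probability on it satisfying **Iter**. Then there are no three disjoint events of positive probability.*

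*Proof.* Suppose that there are. By (3),
$$P(T_xw)=P(w)\,\frac{P(\sim x)}{P(x)}\quad\text{if }w\subset x\text{ and }0<P(x)<1.\tag{10}$$

Let $0<P(x)<1$. One of $x$ and $\sim x$ meets two of the three events with positive probability, so it splits into two parts of positive probability. By (10), so does the other. We can therefore build successive partitions of the space into $2,4,8,\dots$ *cells* of positive probability, each cell being split in two by the next partition.

For cells $x'\subsetneq x$, consider $g=T_{x'}T_x$. It sends $x$ into $x'$. By (10), it multiplies the probability of every event contained in $x$ by
$$\frac{P(\sim x)}{P(x)}\cdot\frac{P(x')}{P(\sim x')}<1.$$
So the disjoint *layers* $g^jx\setminus g^{j+1}x$, for $j\ge0$, cover $x$ up to a null set. The map $g$ sends each layer onto the next.

There are countably many pairs of cells, so we may choose a point $u$ outside all these null sets. Let $x_1\supset x_2\supset\cdots$ be the cells containing $u$. For $k<n$, the point $u$ lies in one layer of the pair $x_n\subsetneq x_k$. Let $t$ be the intersection of all these layers and of all the $x_n$. It is an event, and it is nonempty because it contains $u$.

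For $k<n$, the event $t$ lies in a single layer, so $T_{x_n}T_{x_k}t\cap t=\emptyset$. Thus the events $t_n=T_{x_n}t$ are pairwise disjoint. With $U=\bigcup_nt_n$, the numbers $P(t_n\mid U)$ sum to $1$. By Lemma 14 they are nondecreasing in $n$, which is impossible. ∎

### 2.7 Main theorem

*Proof of Theorem 1.* Part (a) is given by Properties 7 and 9.

For (b), apply Property 11. Then replace $B$ by its smallest σ-subalgebra that contains $A$ and is closed under $(x,y)\mapsto h_xy$ and $(x,y)\mapsto h_x^{-1}(x\cap y)$, for $x\neq\emptyset$. This subalgebra has at most $|A|^{\aleph_0}$ elements and is closed under the operator. The conditional probabilities $\hat P$ restrict to it.

Part (c) is Property 12, apart from the cardinality bound. Let $\lambda=|A|^{\aleph_0}$, so that $\lambda^{\aleph_0}=\lambda\ge\aleph_1$. A σ-field generated by $\lambda$ sets has at most $\lambda$ elements. By induction, $|I_\alpha|\le\lambda$ and $|B_\alpha|\le\lambda$ for all $\alpha\le\omega_1$.

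Parts (d) and (e) are Properties 13 and 15. ∎

If a σ-field $A$ has more than four elements, some list on it begins with an average of three Dirac measures carried by disjoint events. Part (e) applies to every countably additive extension of the resulting conditional probability to a σ-field with a Bayesian operator. This justifies the remaining negative entry of the table in Section 1.

## 3 Applications to Bayesian logic and inference

### 3.1 Symmetric logical independence

Bayesian algebras are the semantics of the Deterministic Bayesian Logic of [4]. Such an algebra validates the symmetry axiom b5 of [3] exactly when it satisfies **Sym**.

Apply Theorem 1(a) to the Lindenbaum algebra of a consistent classical theory, over any set of atoms. This gives a model of the logic with b5 whose valid classical propositions are exactly the consequences of the theory. Every probability and every conditional probability on the Lindenbaum algebra extends to that model. By Theorem 1(d), however, no Bayesian algebra with more than four elements that validates b5 has all countable disjunctions.

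### 3.2 Updating on evidence

Bacon [1] lets the conditional depend on the available evidence. The constructions above allow this even for evidence of probability zero.

**Corollary 16.** *Let $B$ be the algebra constructed for (b) or (c), and let $e\in B$ be nonzero. There is a Bayesian operator $[\ ]_e$ on $B|e$, not depending on $P$, such that each of the extensions $\hat P$ satisfies*
$$\hat P([x]_e\,y\mid e)=\hat P(y\mid x)\quad\text{for all }x,y\subset e,\ x\ne\emptyset.$$

*Proof.* For $\emptyset\neq x\subsetneq e$, use the exchange of $B|e$ given by $h_{e\setminus x}\circ h_x^{-1}$. By (7) or (9), it carries $\hat P(\cdot\mid x)$ to $\hat P(\cdot\mid e\setminus x)$. Apply Properties 3 and 4 in $B|e$. ∎

### 3.3 Continuous observations

**Corollary 17.** *Let $\nu$ be a probability measure on $(\Omega,A)$, and let $f$ be a measurable map onto a space whose singletons are measurable. Suppose that $(\nu_t)$ is a regular conditional distribution of $\nu$ given $f$, with $\nu_t(f=t)=1$ for every $t$.*

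*Then $\nu$ has a countably additive extension $\hat P$ to the space of Theorem 1(c) that satisfies (1) and*
$$\hat P([f=t]\,y)=\nu_t(y)\quad\text{for all }t\text{ and all }y\in A.$$
*For every $y\in B$, the map $t\mapsto\hat P([f=t]\,y)$ is a version of the conditional probability of $y$ given $f$.*

*Proof.* Form a list from $\nu$, then the $\nu_t$ in any well-order, then the Dirac measures. Its conditional probability satisfies $P(\cdot\mid f=t)=\nu_t$. If $\nu$ charges $\{f=t\}$, this follows from the definition of a conditional distribution. Otherwise $\nu_t$ is the first member to charge that event.

Put $Q=\bigotimes_{i\neq o}Q_i$. By (8), $\hat P=\nu\otimes Q$ and $\hat P(\cdot\mid f=t)=\nu_t\otimes Q$. Now apply **Null** and Fubini's theorem. ∎

## 4 Conclusion

The Bayesian extension of [4] can be made countably additive and can represent conditioning on every nonempty event, with one operator serving all probabilities. What else it can satisfy depends on the kind of algebra. Requiring countable suprema rules out symmetric independence, except in algebras with at most four elements. Requiring also that the algebra be a σ-field of sets rules out unrestricted iterated conditioning for countably additive conditional probabilities, as soon as three disjoint events have positive probability. The identity $P([x]y)=P(y\mid x)$ survives both requirements.

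## References

1. A. Bacon, Stalnaker's thesis in context, *Review of Symbolic Logic* 8 (2015), 131–163.
2. R. Bradley, Multidimensional possible-world semantics for conditionals, *Philosophical Review* 121 (2012), 539–571.
3. F. Dambreville, Deterministic Bayesian Logic, arXiv:cs/0411097.
4. F. Dambreville, Extension of Boolean algebra by a Bayesian operator; application to the definition of a Deterministic Bayesian Logic, arXiv:1109.6402.
5. C. Dorr and M. Mandelkern, Sequence and consequence, arXiv:2411.16994.
6. T. Flaminio, L. Godo and H. Hosni, Boolean algebras of conditionals, probability and logic, *Artificial Intelligence* 286 (2020); arXiv:2006.04673.
7. D. H. Fremlin, *Measure Theory*, vols. 2 and 3, Torres Fremlin.
8. I. R. Goodman and H. T. Nguyen, A theory of conditional information for probabilistic inference in intelligent systems: II. Product space approach, *Information Sciences* 76 (1994), 13–42.
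9. P. H. Krauss, Representation of conditional probability measures on Boolean algebras, *Acta Math. Acad. Sci. Hungar.* 19 (1968), 229–241.
10. D. Lewis, Probabilities of conditionals and conditional probabilities, *Philosophical Review* 85 (1976), 297–315.
11. D. Maharam, On homogeneous measure algebras, *Proc. Nat. Acad. Sci. USA* 28 (1942), 108–111.
12. V. McGee, Conditional probabilities and compounds of conditionals, *Philosophical Review* 98 (1989), 485–541.
13. W. Spohn, The representation of Popper measures, *Topoi* 5 (1986), 69–74.
14. R. Stalnaker, Probability and conditionals, *Philosophy of Science* 37 (1970), 64–80.
15. B. C. van Fraassen, Probabilities of conditionals, in W. Harper and C. Hooker (eds.), *Foundations of Probability Theory, Statistical Inference, and Statistical Theories of Science*, vol. I, Reidel, 1976.

## Appendix A. Proofs of the representation lemmas

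*Proof of Lemma 1.* We first show that every σ-ideal $J\neq\{\emptyset\}$, including $A$ itself, contains a nonzero $s$ such that
$$P(s\mid s\cup x)=1\quad\text{for all }x\in J.\tag{11}$$

For nonzero $a\in J$, let $d(a)=\inf\{P(a\mid b):a\subset b\in J\}$. The number $P(a\mid b)$ does not increase as $b$ grows. So the infimum is attained at the union $a^*\in J$ of a minimizing sequence.

If $d(a)>0$ for some $a$, then for all $x\in J$,
$$d(a)\le P(a\mid a^*\cup x)=d(a)\,P(a^*\mid a^*\cup x),$$
and $s=a^*$ satisfies (11). Otherwise, start from any nonzero $a_0\in J$ and put $a_{n+1}=a_n^*$. Then every $a_n$ is null for $P(\cdot\mid\bigcup_na_n)$, which contradicts countable additivity.

Now define the list by recursion. Let $J_\eta$ be the σ-ideal of elements charged by no earlier member. If $J_\eta\ne\{\emptyset\}$, choose $s_\eta\in J_\eta$ satisfying (11) and put $\nu_\eta=P(\cdot\mid s_\eta)$. The $s_\eta$ are distinct, so the recursion stops before $|A|^+$.

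If $\nu_\eta$ is the first member charging $x$, then $x\in J_\eta$. By (11), $P(\cdot\mid s_\eta\cup x)=\nu_\eta$. The chain rule gives $\nu_\eta(x\cap y)=P(y\mid x)\,\nu_\eta(x)$. ∎

*Proof of Lemma 2.* Let $F$ be a finite subalgebra. Put $s_0=\Omega$, and let $s_{k+1}$ be the union of the atoms of $F$ below $s_k$ that are null for $P(\cdot\mid s_k)$. Stop when this union is empty.

For $\delta>0$, normalize the finite sum $\sum_k\delta^kP(\cdot\mid s_k)$. The result is a real probability on the whole algebra that charges every nonzero element of $F$. If $k$ is least with $P(x\mid s_k)>0$, where $\emptyset\neq x\in F$, then $x\subset s_k$. By the chain rule, the conditional probabilities of the normalized sum therefore tend to those of $P$ on $F$ as $\delta\to0$.

Choose such a probability $\pi_{F,n}$ with error at most $1/n$ on $F$. Take an ultrafilter on the directed set of pairs $(F,n)$ that contains all tails. Let $R$ be the corresponding ultrapower of $\mathbb R$, and let $\pi(x)$ be the class of $(\pi_{F,n}(x))_{F,n}$. Then $\pi$ is strictly positive and has the required standard parts. ∎
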